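# A probabilistic comparison of the Gomory cut with all other cuts for multi-row mixed-integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study mixed-integer programs with $m$ rows, $m$ free integer variables and $k$ continuous variables whose rays are independent and uniform on the sphere. Suppose that the most fractional row is unique. If its fractional part lies in $[1/4,3/4]$, we show that, with probability tending to one as $k\to\infty$, its Gomory cut removes more volume than every other valid inequality. A uniformly random right-hand side meets these assumptions with probability $1-2^{-m}$, and some restriction on the fractional part is necessary for large $m$. For two rows, any fractional part and every $k$, we also show that this cut is more likely to dominate a given type 1 triangle, type 3 triangle or quadrilateral cut than to be dominated by it.

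## 1 Introduction

We compare cuts for the mixed-integer program (MIP)

$$x=f+\sum_{j=1}^k r^jy_j,\qquad x\in\mathbb Z^m,\quad y_j\ge 0, \tag{1}$$

where $m\ge2$ and $f\in U:=(0,1)^m$. Let $\mathcal L(f)$ be the family of closed convex sets whose interior contains $f$ but no integer point. Each such integer-free set $L$ gives the intersection cut (Balas [2])

$$C_L:\ \sum_{j=1}^k\psi_L(r^j)y_j\ge1,\qquad \psi_L(r)=\inf\{\lambda>0: f+r/\lambda\in L\}. \tag{2}$$

The split $S_i=\{x:0\le x_i\le1\}$ gives the Gomory cut of row $i$, with $\psi_{S_i}(r)=\max\{r_i/(1-f_i),-r_i/f_i\}$. For $m=2$, the maximal members of $\mathcal L(f)$ are splits, triangles of types 1, 2 and 3, and quadrilaterals (Lovász [11], Dey and Wolsey [7]). Only splits and type 2 triangles can have an edge with two integer points in its relative interior.

He, Ahmed and Nemhauser [9] introduced the random model used here. They took $m=2$ and compared a fixed split $S_1$ with a type 1 triangle containing $U$. They showed that, on average over $f$, the split cut is the more likely of the two to dominate the other. They also estimated by simulation that it removes more volume with probability about $0.9$ for large $k$. Basu et al. [5] and Del Pia et al. [6] gave probabilistic bounds on what non-split cuts add to the split closure for two rows. Basu et al. [4] used rearrangement and concavity to prove that the Gomory function is optimal for a volume criterion in the infinite group relaxation, where the nonbasic variables are integer. In convex geometry, Banaszczyk and Szarek [3] and Szusterman [13] gave conditions on the Gaussian measure of a convex set that force it to meet every translate of a lattice. To our knowledge, the cut of largest volume for (1) with random rays has not been identified before, even for two rows.

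We select the split by looking at $f$. Let

$$a=a(f)=\max_i\min\{f_i,1-f_i\}.$$

Call a row attaining this maximum *most fractional*, and let $S$ be the split of such a row. Our main result (Theorems 2 and 3) concerns $a\ge1/4$. In that case $S$ maximizes the expected logarithm of the volume cut off over all of $\mathcal L(f)$, for every $m$ and $k$. If the most fractional row is also unique, then almost surely, for all large $k$, $C_S$ removes more volume than every other valid inequality, including those chosen after the rays are known.

For two rows we prove two further results, valid for every $f$. The dominance comparison holds against all maximal integer-free sets other than $S$, apart from one family of type 2 triangles for which it can fail (Theorem 1). Against the triangles of [9], $C_S$ removes more volume with probability tending to one (Theorem 4).

The threshold $1/4$ cannot be lowered to $1/20$ for all $m$ (Proposition 1). We do not know the best threshold, nor whether one is needed when $m=2$.

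## 2 Setup

We use the model and the two criteria of [9], stated for $m$ rows.

**The input model:** The point $f$ is uniform on $U$, the rays $r^1,r^2,\dots$ are uniform on the unit sphere, and all are independent. The instance with $k$ continuous variables uses the first $k$ rays. We write $\Pr[\,\cdot\mid f]$ when $f$ is held fixed.

A *cut* is a valid inequality $C:\sum_jc_jy_j\ge1$ for (1). Every valid inequality violated by $(f,0)$ takes this form after eliminating $x$.

**Definition 1.** *For distinct cuts $C$ and $C'$, we write $C\succ_DC'$, and say that $C$ **dominates** $C'$, if $c_j\le c_j'$ for all $j$.*

**Definition 2.** *Let $\operatorname{vol}(C)$ be the volume of $\{y\ge0:\sum_jc_jy_j\le1\}$. We write $C\succ_VC'$ if $\operatorname{vol}(C)>\operatorname{vol}(C')$.*

The linear relaxation of (1) is an affine image of the orthant, so $\operatorname{vol}(C)$ is proportional to the volume that $C$ removes from it. If all $c_j>0$, then

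$$\operatorname{vol}(C)=\frac1{k!\prod_jc_j}. \tag{3}$$

Otherwise the volume is infinite.

## 3 Conditional Probabilities given f

Throughout this section $f\in U$ is fixed.

### 3.1 Cut coefficient comparison

**Theorem 1.** *Let $m=2$ and $L\in\mathcal L(f)$. Suppose that no segment in $\partial L\cap\partial S$ has two integer points in its relative interior. Then for every $k\ge1$,*

$$\Pr[C_S\succ_DC_L\mid f]\ \ge\ \Pr[C_L\succ_DC_S\mid f].$$

*The inequality is strict if the most fractional row is unique.*

*Proof.* Assume $S=S_1$. For one random ray, let $\alpha,\beta,\gamma$ be the probabilities that $\psi_L$ is less than, equal to, and greater than $\psi_S$. As in [9], independence shows that the two sides of the claimed inequality are $(\beta+\gamma)^k-\beta^k$ and $(\beta+\alpha)^k-\beta^k$. It therefore suffices to compare $\gamma$ with $\alpha$.

For $i=0,1$, let $\ell_i$ be the line $x_1=i$, and let $\theta_i$ be the angle subtended at $f$ by $\{i\}\times[0,1]$. Since $0<f_2<1$, no segment $\{i\}\times[n,n+1]$ with $n\in\mathbb Z$ subtends a larger angle. Moreover,

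$$\cot\theta_0+\cot\theta_1=\frac{f_1^2-f_2(1-f_2)}{f_1}+\frac{(1-f_1)^2-f_2(1-f_2)}{1-f_1}=1-\frac{f_2(1-f_2)}{f_1(1-f_1)}\ge0.$$

Hence $\theta_0+\theta_1\le\pi$, with strict inequality if row 1 is the only most fractional row.

Almost every ray from $f$ meets $\ell_0\cup\ell_1$. Let $\alpha_i$ and $\beta_i$ be the probabilities that it meets $\ell_i\cap\operatorname{int}L$ and $\ell_i\cap\partial L$. Then $\alpha=\alpha_0+\alpha_1$ and $\beta=\beta_0+\beta_1$.

If $\ell_i$ meets $\operatorname{int}L$, it does so in an interval without integer points, and it meets $\partial L$ in at most two points. Then $\alpha_i\le\theta_i/(2\pi)$ and $\beta_i=0$. Otherwise $\alpha_i=0$, and by hypothesis the interval $\ell_i\cap L$ is covered by two unit segments with integer endpoints. Then $\beta_i\le\theta_i/\pi$. In both cases $2\alpha_i+\beta_i\le\theta_i/\pi$. Therefore

$$\gamma-\alpha=1-2\alpha-\beta\ge1-\frac{\theta_0+\theta_1}{\pi},$$

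which proves both claims. □

The hypothesis holds for all type 1 and type 3 triangles, all quadrilaterals and all splits other than $S$. It can fail for a type 2 triangle with an edge on $\partial S$, and so can the conclusion. Take $f=(2/5,1/3)$, so that $\theta_0>\pi/2$. Let $L$ be bounded by $\ell_1$ and by the lines from $(-\epsilon,1/2)$ through $(0,0)$ and $(0,1)$. Then $\alpha=\theta_0/(2\pi)>1/4$, while $\beta\to1/2$ as $\epsilon\to0$. Thus $\gamma<\alpha$ for small $\epsilon$.

### 3.2 Volume comparison

Let $g$ be a standard Gaussian vector in $\mathbb R^m$. For a continuous, nonnegative, positively homogeneous function $\psi$, define

$$\Gamma(\psi)=\exp\big(\mathrm E\ln\psi(g)-\mathrm E\ln|g_1|\big).$$

The value is unchanged if $g$ is replaced by a uniform unit vector. By (3),

$$\mathrm E[\ln\operatorname{vol}(C_S)\mid f]-\mathrm E[\ln\operatorname{vol}(C_L)\mid f]=k\ln\frac{\Gamma(\psi_L)}{\Gamma(\psi_S)}.$$

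If $\Gamma(\psi_L)>\Gamma(\psi_S)$, the law of large numbers gives $\Pr[C_S\succ_VC_L\mid f]\to1$. This reduction to an expected logarithm is due to [9].

Being a geometric mean, $\Gamma$ is monotone, homogeneous and superadditive, and hence concave. For an open convex set $K\ni0$, let $\Gamma(K)$ be its value on the gauge of $K$. A slab $\{-R'<r_i<R\}$ has $\Gamma=(RR')^{-1/2}$. In particular,

$$\Gamma(\psi_{S_i})=\big(f_i(1-f_i)\big)^{-1/2},\qquad \Gamma(\psi_S)=\big(a(1-a)\big)^{-1/2}.$$

The gauge of $K$ is less than $u$ exactly on $uK$. Consequently,

$$\Pr[g\in uK]\le\Pr[g\in uK']\ \text{ for all }u>0\quad\Longrightarrow\quad\Gamma(K)\ge\Gamma(K'). \tag{4}$$

We need three lemmas. A *weight vector* is a nonnegative vector whose entries sum to one.

**Lemma 1.**

*(a) For a weight vector $w$, we have $\Gamma(\sum_jw_j|r_j|)\ge1$. If all $w_j\le6/7$, then $\Gamma(\sum_jw_j|r_j|)>2/\sqrt3$.*

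*(b) Let $Z$ be a convex combination of the functions $|r_j|$, $j\ne i$, and let $0\le b\le1/6$. Then*

$$\Gamma(|r_i|+2bZ)\ge1+3.75\,b,\qquad \Gamma\big(\max\{|r_i|,\tfrac67bZ\}\big)\ge1+0.54\,b.$$

*(c) If $N$ is a seminorm with $N(e_i)\ge1$ and $N(e_j)\ge1$ for some $i\ne j$, then $\Gamma(N)\ge\sqrt2$.*

*Proof.* See Appendix A. □

For an open convex set $K\ni0$, let $\lambda_j(K)\in(0,\infty]$ be the supremum of the lengths of its chords parallel to $e_j$. The Steiner symmetral $K^i$ replaces each chord parallel to $e_i$ by the open chord of the same length centered on $\{r_i=0\}$. An infinite chord becomes a full line. The set $K^i$ is open, convex and contains $0$. It inherits any symmetry of $K$ in the other coordinate hyperplanes, and it has the same projection as $K$ on $\{r_i=0\}$.

Symmetrizing integer-free sets in the coordinate directions is a classical device in the geometry of numbers; see Hadwiger [8] and Awyong et al. [1].

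**Lemma 2.** *We have $\Gamma(K^i)\le\Gamma(K)$, and $\lambda_j(K^i)\ge\lambda_j(K)$ for all $j$. If $K$ misses $\mathbb Z^m-f$, then $K^i$ misses $\mathbb Z^m-\tilde f$, where $\tilde f$ is $f$ with its $i$th entry replaced by $1/2$.*

*Proof.* Centering an interval does not decrease its Gaussian measure, so the first claim follows from Fubini's theorem and (4). The second is clear for $j=i$. For $j\ne i$ it holds because $K^i$ contains the projection of $K$ on $\{r_i=0\}$.

Finally, a line parallel to $e_i$ through a point of $\mathbb Z^m-f$ meets $K$ in length at most one. So $K^i$ has no point with $|r_i|\ge1/2$ on that line. □

**Lemma 3.** *If $\lambda_i(K)\le7/6$ and $\lambda_j(K)\le7/6$ for some $i\ne j$, then $\Gamma(K)>4/\sqrt3$.*

*Proof.* Let $K'=\frac12(K-K)$. Gaussian measure is even and log-concave [12], so

$$\Pr[g\in uK']\ge\big(\Pr[g\in uK]\Pr[g\in-uK]\big)^{1/2}=\Pr[g\in uK].$$

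The gauge of $K'$ is a seminorm whose value at $e_i$ is $2/\lambda_i(K)\ge12/7$, and likewise at $e_j$. By (4) and Lemma 1(c), $\Gamma(K)\ge12\sqrt2/7>4/\sqrt3$. □

Symmetrizing in all directions loses track of $f$. To get a sharp bound we leave one direction unsymmetrized, and Lemma 3 tells us which one.

**Theorem 2.** *Let $m\ge2$ and $L\in\mathcal L(f)$. Then $\Gamma(\psi_L)\ge2$. If $a(f)\ge1/4$, then*

$$\Gamma(\psi_L)\ge\Gamma(\psi_S),$$

*with equality only if $L$ is the split of a most fractional row.*

*Proof.* Let $K=\operatorname{int}L-f$. Symmetrizing $K$ in all $m$ directions gives a set that misses $(\frac12,\dots,\frac12)$ and is invariant under sign changes. By separation and symmetry, it lies in

$$P_w=\Big\{r:2\sum_jw_j|r_j|<1\Big\}$$

for some weight vector $w$. Lemmas 1(a) and 2 give $\Gamma(K)\ge2$.

Now let $a\ge1/4$ and suppose that

$$\Gamma(K)\le\big(a(1-a)\big)^{-1/2}. \tag{5}$$

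In particular $\Gamma(K)\le4/\sqrt3$. We show that $L$ is the split of a most fractional row.

*Step 1: choosing a row.* By Lemma 3 there is an index $i$ such that $\lambda_j(K)>7/6$ for all $j\ne i$. Reflecting $x_i\mapsto1-x_i$ if necessary, assume $p:=f_i\le1/2$. Then $p\le a$. Write $r=(t,z)$, where $t=r_i$ and $z\in\mathbb R^{m-1}$, and let $h=(\frac12,\dots,\frac12)\in\mathbb R^{m-1}$.

Let $K'$ result from symmetrizing $K$ in all directions $j\ne i$, and let $K''=(K')^i$. Then $K'$ is invariant under sign changes in $z$, and it misses $(n-p,h)$ for every integer $n$. We claim that for any weight vector $w$,

$$K''\subseteq P_w\quad\Longrightarrow\quad w_i>6/7. \tag{6}$$

Indeed, for $j\ne i$ we have $7/6<\lambda_j(K'')\le1/w_j$, so $w_j<6/7$. If also $w_i\le6/7$, then Lemma 1(a) gives $\Gamma(K)\ge\Gamma(P_w)>4/\sqrt3$, a contradiction.

*Step 2: two bounding inequalities.* The line $\mathbb R\times\{h\}$ meets $K'$. Otherwise, separating this line from $K'$ and using the symmetry in $z$ would put $K'$, and hence $K''$, inside some $P_w$ with $w_i=0$. This contradicts (6).

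Choose $(t_0,h)\in K'$ and an integer $n$ with $n-p<t_0<n+1-p$. Separate $(n+1-p,h)$ from $K'$. The separating functional has positive $t$-coefficient because $(t_0,h)\in K'$. So for some $v\in\mathbb R^{m-1}$,

$$t+\langle v,z\rangle<n+1-p+\langle v,h\rangle\quad\text{on }K'.$$

Put $b=\frac12\sum_j|v_j|$, so that $\langle v,h\rangle\le b$. By symmetry we may replace $\langle v,z\rangle$ by $\sum_j|v_j||z_j|$. Treating $(n-p,h)$ in the same way, we find $b,b'\ge0$ and convex combinations $Z,Z'$ of the $|z_j|$ such that, on $K'$,

$$t+2bZ<R:=n+1-p+b,\qquad -t+2b'Z'<R':=p-n+b'. \tag{7}$$

Both $R$ and $R'$ are positive, since $0\in K'$.

These inequalities bound the chords of $K'$ parallel to $e_i$, and give

$$2|t|+2bZ+2b'Z'<1+b+b'\quad\text{on }K''.$$

Thus $K''\subseteq P_w$ with $w_i=1/(1+b+b')$. By (6),

$$b+b'<1/6,\qquad R+R'<7/6.$$

If $n\ge1$, then $R'<0$, which is impossible. If $n\le-1$, then $R<1/6$ and $RR'<R(7/6-R)<1/6$. This gives $\Gamma(K')>\sqrt6>4/\sqrt3$, which is also impossible. Hence $n=0$, $R=1-p+b$ and $R'=p+b'$.

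*Step 3: $b=b'=0$.* First we check that

$$RR'\le a(1-a)(1+2b)(1+4b'). \tag{8}$$

For $p\ge1/4$ this follows from $RR'=p(1-p)\big(1+\frac b{1-p}\big)\big(1+\frac{b'}p\big)$. For $p<1/4$, the product $(1-p+b)(p+b')$ is increasing in $p$ on $[0,1/4]$. So we may replace $p$ by $1/4\le a$.

Let $\psi$ be the gauge of $K'$, and let $\Gamma_\pm$ be the value of $\Gamma$ on $(t,z)\mapsto\psi(\pm|t|,z)$. Then $\Gamma(K')^2=\Gamma_+\Gamma_-$. By (7),

$$R\psi\ge t+2bZ,\qquad R'\psi\ge-t+2b'Z'.$$

Adding these and using $R/(R+R')\ge3/7$ also gives $R\psi\ge\frac67b'Z'$. Lemma 1(b) now yields

$$R\,\Gamma_+\ge\max\{1+3.75b,\ 1+0.54b'\},\qquad R'\,\Gamma_-\ge1+3.75b'.$$

Together with (5), (8) and $\Gamma(K')\le\Gamma(K)$, this implies

$$\max\{1+3.75b,\ 1+0.54b'\}\,(1+3.75b')\le(1+2b)(1+4b'). \tag{9}$$

If $b<b'/7$, the left side is at least $1+4.29b'+2b'^2$, while the right side is less than $1+\frac{30}7b'+\frac87b'^2$. This is impossible, so $b\ge b'/7$. Using the first term of the maximum in (9), we get

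$$(1.75b-0.25b')+6.0625\,bb'\le0.$$

Both summands are nonnegative, so both vanish, and $b=b'=0$.

Thus $K'\subseteq\{-p<t<1-p\}$. Symmetrizing in directions $j\ne i$ did not change the range of $t$, so $L\subseteq S_i$. Hence $\psi_L\ge\psi_{S_i}$, and

$$\Gamma(\psi_L)\ge\Gamma(\psi_{S_i})\ge\Gamma(\psi_S).$$

By (5), both are equalities. So row $i$ is most fractional and, by continuity, $\psi_L=\psi_{S_i}$. □

Theorem 2 compares $S$ with one set at a time. We next let the competing cut depend on the rays. Call a sequence $L_k\in\mathcal L(f)$, indexed by infinitely many $k$, *competing* if

$$\prod_{j=1}^k\psi_{L_k}(r^j)\le\prod_{j=1}^k\psi_S(r^j). \tag{10}$$

**Lemma 4.** *Suppose that $a(f)\ge1/4$ and the most fractional row is unique. Almost surely, every competing sequence has a subsequence along which $\psi_{L_k}\to\psi_S$ uniformly on the unit sphere.*

*Proof.* See Appendix B. □

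**Lemma 5.** *Almost surely, every competing sequence with $\psi_{L_k}\to\psi_S$ uniformly on the unit sphere satisfies $\psi_{L_k}\ge\psi_S$ for all large $k$.*

*Proof.* See Appendix C. □

Let $\mathcal E_k$ be the event that $C_S\succ_VC$ for every cut $C\ne C_S$ of the instance with $k$ rays. Its complement is a projection of a Borel set, so it is measurable for the completed probability measure.

**Theorem 3.** *Let $m\ge2$. Suppose that $a(f)\ge1/4$ and the most fractional row is unique. Almost surely, $\mathcal E_k$ holds for all large $k$. In particular,*

$$\lim_{k\to\infty}\Pr[\mathcal E_k\mid f]=1.$$

*Proof.* Almost surely, all $\psi_S(r^j)$ are positive and the first $k$ rays positively span $\mathbb R^m$ for large $k$. For such $k$, consider any cut $C$ with coefficients $c_j$.

For any $M>0$, we can move from $f+Mr^j$ to an integer point by a nonnegative combination of the rays whose coefficients are bounded independently of $M$. Letting $M\to\infty$ shows that $c_j\ge0$. The polyhedron

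$$L=f+\Big\{\sum_jy_jr^j: y\ge0,\ \sum_jc_jy_j\le1\Big\}$$

has $f$ in its interior. An integer point in its interior would give a solution of (1) with $\sum_jc_jy_j<1$. Hence $L\in\mathcal L(f)$, and clearly $\psi_L(r^j)\le c_j$.

Suppose that for infinitely many $k$ some cut $C\ne C_S$ has $\operatorname{vol}(C)\ge\operatorname{vol}(C_S)$. Then $\prod_jc_j\le\prod_j\psi_S(r^j)$, so the corresponding sets $L_k$ form a competing sequence. By Lemmas 4 and 5, for one of these $k$ we have

$$c_j\ge\psi_{L_k}(r^j)\ge\psi_S(r^j)>0\quad\text{for all }j.$$

The product inequality then forces $C=C_S$, a contradiction. □

For the triangles studied in [9], no condition on $f$ is needed.

**Theorem 4.** *Let $m=2$ and let $T$ be one of the four type 1 triangles containing $U$. For every $f\in U$, we have $\Gamma(\psi_T)>\Gamma(\psi_S)$, and hence $\Pr[C_S\succ_VC_T\mid f]\to1$ as $k\to\infty$.*

*Proof.* By Theorem 2 we may assume $a<1/4$. By symmetry, take $T=\{x\ge0:x_1+x_2\le2\}$. With $s=2-f_1-f_2$,

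$$\psi_T(r)=\max\{-r_1/f_1,\ -r_2/f_2,\ (r_1+r_2)/s\}.$$

Suppose first that some coordinate of $f$, say $f_2$, is less than $1/4$. Use the second term on $\{r_2<0\}$, the first on $\{r_1<0<r_2\}$, and the third on the positive quadrant. Since $\Gamma(|r_1|+|r_2|)\ge2$ and $f_1s<1$,

$$\Gamma(\psi_T)^{-2}\le f_2\sqrt{f_1s/2}<f_2/\sqrt2<f_2(1-f_2)\le a(1-a).$$

Otherwise $f_1,f_2>3/4$, and $s/2\le a$. We work on the unit circle, where the geometric mean of $|r_1|$ is $1/2$. On the half circle $r_1+r_2>0$, the third term has geometric mean $1/(\sqrt2\,s)$. The other half circle consists of two equal arcs, on which $\psi_T\ge1/(\sqrt2f_1)$ and $\psi_T\ge1/(\sqrt2f_2)$ respectively. These inequalities are strict away from the endpoints. Therefore

$$\Gamma(\psi_T)^{-2}<\frac s2\sqrt{f_1f_2}\le\frac s2\Big(1-\frac s2\Big)\le a(1-a).\qquad\square$$

When there are many rows and all are nearly integral, the comparison can reverse.

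**Proposition 1.** *For all large $m$ and all $f$ sufficiently close to $(\frac1{20},\dots,\frac1{20})$, there is $L\in\mathcal L(f)$ with $\Gamma(\psi_L)<\Gamma(\psi_S)$. Hence $\Pr[C_L\succ_VC_S\mid f]\to1$ as $k\to\infty$.*

*Proof.* First let all $f_i=1/20$. The convex function $q(x)=(x-0.91)_+-0.09x$ vanishes at $0$ and $1$, so it is nonnegative on $\mathbb Z$. Also $q(1/20)=-0.0045$. Hence $L=\{x:\sum_iq(x_i)\le0\}$ belongs to $\mathcal L(f)$. Since $\mathrm E(g_1-2)_+<0.0085$,

$$\mathrm E\,q(0.05+0.43g_1)=0.43\,\mathrm E(g_1-2)_+-0.0045<0.$$

By the law of large numbers, $\Pr[\psi_L(g)\le1/0.43]\to1$ as $m\to\infty$. Because $q$ is 1-Lipschitz, $\psi_L(g)\le\sum_i|g_i|/(0.0045m)$, whose second moment is bounded in $m$. It follows that

$$\limsup_{m\to\infty}\mathrm E\ln\psi_L(g)\le\ln(1/0.43)<0.85.$$

On the other hand, $\mathrm E\ln|g_1|=-0.6351\ldots$, so

$$\mathrm E\ln\psi_S(g)=\mathrm E\ln|g_1|+\tfrac12\ln\tfrac{400}{19}>0.88.$$

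For fixed $m$, a small change in $f$ multiplies each gauge by a factor uniformly close to one. So the strict inequality persists nearby. □

## 4 Total Probabilities

We now let $f$ be uniform on $U$. The split $S$ depends on $f$, and the most fractional row is almost surely unique.

### 4.1 Cut coefficient comparison

**Theorem 5.** *Let $m=2$. Let $L\in\mathcal L(f)$ be chosen measurably from $f$ alone, and suppose that it satisfies the hypothesis of Theorem 1 for almost every $f$. Then for every $k\ge1$,*

$$\Pr[C_S\succ_DC_L]>\Pr[C_L\succ_DC_S].$$

*Proof.* The inequality of Theorem 1 is strict for almost every $f$. Integrate it over $U$. □

This covers every measurable rule that selects a type 1 triangle, a type 3 triangle or a quadrilateral from $f$.

### 4.2 Volume comparison

**Theorem 6.** *For every fixed $m\ge2$,*

$$\liminf_{k\to\infty}\Pr\big[C_S\succ_VC\text{ for every cut }C\ne C_S\big]\ \ge\ 1-2^{-m}.$$

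*If $m=2$ and $T$ is a type 1 triangle containing $U$, then $\lim_{k\to\infty}\Pr[C_S\succ_VC_T]=1$.*

*Proof.* The coordinates of $f$ independently lie in $[1/4,3/4]$ with probability $1/2$. So the hypotheses of Theorem 3 hold with probability $1-2^{-m}$, and Fatou's lemma gives the first claim. The second follows from Theorem 4 by bounded convergence. □

The limiting probability of about $0.9$ observed in [9] for a fixed row thus becomes one when the most fractional row is used.

## Appendices

### A Proof of Lemma 1

Let $H(c)=\Gamma(|r_1|+c|r_2|)$. This function is concave and $H(0)=1$. Since $g_2/g_1$ is standard Cauchy, partial fractions give

$$\frac{d}{dc}\ln H(c)=\frac2\pi\int_0^\infty\frac{s\,ds}{(1+cs)(1+s^2)}=\frac{c+\frac2\pi\ln(1/c)}{1+c^2}.$$

Integrate, using $1/(1+c^2)\ge1-c^2$ in the logarithmic term. For $0<c\le1$ we obtain

$$\ln H(c)\ge\frac12\ln(1+c^2)+\frac2\pi\Big[c\Big(1+\ln\frac1c\Big)-\frac{c^3}3\Big(\frac13+\ln\frac1c\Big)\Big].$$

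The right side exceeds $0.307$ at $c=1/6$ and $0.486$ at $c=1/3$. Thus $H(1/6)>1.35$ and $H(1/3)>1.625$.

(a) The first bound follows from concavity and $\Gamma(|r_j|)=1$. The weight vectors with all entries at most $6/7$ form a polytope whose vertices are the permutations of $(\frac67,\frac17,0,\dots,0)$. By concavity, $\Gamma(\sum_jw_j|r_j|)\ge\frac67H(1/6)>1.157>2/\sqrt3$ on this polytope.

(b) By concavity,

$$\Gamma(|r_i|+2bZ)\ge H(2b)\ge1+6b\,(H(1/3)-1)\ge1+3.75b.$$

For the second bound, the function $s\mapsto\mathrm E\ln\max\{|g_1|,s\}$ has the decreasing derivative $\Pr[|g_1|<s]/s$, so it is concave on $[0,\infty)$. Put $\kappa=6b/7\le1/7$. Integrating first over $g_i$ and applying this concavity to $Z$ gives

$$\ln\Gamma\big(\max\{|r_i|,\kappa Z\}\big)\ge\mathrm E\ln\max\{1,\kappa|g_2/g_1|\}=\frac2\pi\int_0^\kappa\frac{\arctan s}s\,ds\ge\frac{2\kappa}\pi\Big(1-\frac{\kappa^2}9\Big)\ge0.54b.$$

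Now use $e^x\ge1+x$.

(c) Choose vectors $u,v$ with $|\langle u,\cdot\rangle|\le N$, $|\langle v,\cdot\rangle|\le N$, $u_i=N(e_i)$ and $v_j=N(e_j)$. Let $A$ have rows $u/\sqrt2$ and $v/\sqrt2$, and singular values $s_1\ge s_2$. Then $N(r)\ge|Ar|$, and $|Ag|$ is distributed as $(s_1^2g_1^2+s_2^2g_2^2)^{1/2}$.

With $\zeta$ the unit complex number of argument $2\theta$,

$$(s_1^2\cos^2\theta+s_2^2\sin^2\theta)^{1/2}=\tfrac12\,|(s_1+s_2)+(s_1-s_2)\zeta|.$$

By Jensen's formula, its geometric mean over $\theta$ is $(s_1+s_2)/2$. The geometric mean of $|\cos\theta|$ is $1/2$. Therefore

$$\Gamma(N)\ge s_1+s_2\ge A_{1i}+A_{2j}\ge\sqrt2.\qquad\square$$

### B Proof of Lemma 4

Here and in Appendix C we use two standard theorems.

- *Flatness* (see [10]). There is $W=W(m)$ with the following property. If $d\le m$ and a nonempty open convex set $D\subseteq\mathbb R^d$ misses a translate of $\mathbb Z^d$, then some $\xi\in\mathbb Z^d\setminus\{0\}$ satisfies $|\langle\xi,x-x'\rangle|\le W$ for all $x,x'\in D$. The unbounded case follows by truncation, since a fixed ball in $D$ leaves only finitely many candidates $\xi$.
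- *Uniform convergence* [14]. For independent, identically distributed random vectors in $\mathbb R^d$, the empirical frequencies of half-spaces almost surely converge to their probabilities, uniformly over all half-spaces.

Let $\sigma$ be the uniform distribution on the sphere and $\sigma_k$ the empirical distribution of $r^1,\dots,r^k$. Almost surely $\sigma_k\to\sigma$ weakly and uniformly on half-spaces. Almost surely, too, the strong law holds for all of the countably many integrable functions

$$\ln\psi_S(r),\qquad\ln|\langle\xi,r\rangle|,\qquad\ln\Big(1+\frac{2\epsilon W}{|\langle\xi,r\rangle|}\Big),$$

where $\xi\in\mathbb Z^m\setminus\{0\}$ and $\epsilon>0$ is rational.

Consider a competing sequence and write $\psi_k=\psi_{L_k}$. By flatness, $\psi_k(r)\ge|\langle\xi_k,r\rangle|/W$ for some nonzero integer vector $\xi_k$.

*The vectors $\xi_k$ are bounded.* Put $c_0=\int\ln\psi_S\,d\sigma+\ln W+1$. By (10), $\int\ln|\langle\xi_k,r\rangle|\,d\sigma_k\le c_0$ for large $k$. Since $\int|r_1|^{-1/2}d\sigma<\infty$, Markov's inequality applied to $\prod_j|\langle\xi,r^j\rangle|^{-1/2}$ gives

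$$\Pr\Big[\int\ln|\langle\xi,r\rangle|\,d\sigma_k\le c_0\Big]\le\big(c_1/|\xi|\big)^{k/2},$$

where $c_1$ depends only on $f$ and $m$. The sum of these bounds over $k\ge2m+2$ and integer $\xi$ with $|\xi|>4c_1$ is finite. By the Borel–Cantelli lemma, almost surely only finitely many of these events occur. This conclusion does not depend on the competing sequence, and it gives $|\xi_k|\le4c_1$ for large $k$. Pass to a subsequence with $\xi_k=\xi$.

*The functions $\psi_k$ are bounded on the sphere.* Let $\psi_k$ attain its maximum $M_k$ on the sphere at $u_k$. A subgradient there has norm at most $M_k$ and inner product $M_k$ with $u_k$, so it equals $M_ku_k$. Thus $\psi_k\ge M_k/2$ on the cap $B_k=\{r:\langle u_k,r\rangle\ge1/2\}$, and

$$\int\ln\psi_k\,d\sigma_k\ge\int\ln\frac{|\langle\xi,r\rangle|}W\,d\sigma_k+\sigma_k(B_k)\ln\frac{M_kW}{2|\xi|}.$$

Since $\sigma_k(B_k)$ tends to a positive constant, (10) shows that $M_k$ is bounded.

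*The limit is $\psi_S$.* By the Arzelà–Ascoli theorem, a subsequence of the $\psi_k$ converges uniformly on the sphere to a nonnegative sublinear function $\psi$. It satisfies $\psi(x-f)\ge1$ for all $x\in\mathbb Z^m$. Hence $\psi=\psi_L$ for some $L\in\mathcal L(f)$.

Once $|\psi_k-\psi|\le\epsilon$ on the sphere, we have

$$\ln\psi_k\ge\ln(\psi+\epsilon)-\ln\Big(1+\frac{2\epsilon W}{|\langle\xi,r\rangle|}\Big).$$

Integrate against $\sigma_k$ and let $k\to\infty$. Then let $\epsilon\to0$, using dominated convergence for the last term. With (10), this gives $\Gamma(\psi_L)\le\Gamma(\psi_S)$. By Theorem 2, $L=S$. □

### C Proof of Lemma 5

Assume $S=S_1$ and write $\psi_k=\psi_{L_k}$. To a ray $r=(r_1,r')$ with $r_1>0$, associate the point $z=(1-f_1)r'/r_1\in\mathbb R^{m-1}$. Then

$$\frac{\psi_k(r)}{\psi_S(r)}=\phi_k(z):=\psi_k(1-f_1,z).$$

The function $\phi_k$ is convex, nonnegative, and at least one on a translate of $\mathbb Z^{m-1}$. We show that for large $k$,

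$$\text{either }\ \phi_k\ge1\text{ everywhere,}\quad\text{or}\quad\sum_{j\le k:\ r^j_1>0}\ln\phi_k(z^j)>0. \tag{11}$$

*A property of the sample.* For a unit vector $v$ and a point $z_0$, put $X(z)=|\langle v,z-z_0\rangle|/W$. For a random ray with $r_1>0$, the variable $\langle v,z\rangle$ is Cauchy with scale $1-f_1$. Its density is symmetric and unimodal, so

$$\Pr[X>1+s]\ge\Pr\big[|\langle v,z\rangle|>W(1+s)\big].$$

The right side does not depend on $v$ or $z_0$, and its integral over $s\ge0$ diverges. Fix $\tau$ such that its integral over $[0,\tau]$ exceeds $9$. By uniform convergence on half-spaces, the following holds almost surely for all large $k$: simultaneously for all $v$ and $z_0$, the average of $\min\{(X-1)_+,\tau\}$ over the sample points $z^j$ exceeds $8$.

*A lower bound on $\phi_k$.* Suppose that $\delta=\delta_k:=1-\inf\phi_k$ is positive, and choose $z_0$ with $\phi_k(z_0)\le1-\delta/2$. Apply flatness to the open convex set $\{\phi_k<1\}$. Since nonzero integer vectors have length at least one, there is a unit vector $v$ such that this set lies in $\{X<1\}$.

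If $X(z)\ge1$, the point $z_0+(z-z_0)/X(z)$ has $X=1$, so $\phi_k\ge1$ there. By convexity,

$$\phi_k(z)\ge1+\frac\delta2\,(X(z)-1)\quad\text{whenever }X(z)\ge1. \tag{12}$$

Taking $z=z_0+sv$ and letting $s\to\infty$ gives $\delta\le2W\psi_k(0,v)$. Since $\psi_S(0,v)=0$ and $\psi_k\to\psi_S$ uniformly on the sphere, we have $\delta\le\min\{1/2,1/\tau\}$ for large $k$.

Now use (12) where $X\ge1$, and $\phi_k\ge1-\delta$ elsewhere. The inequalities $\ln(1+x)\ge x/2$ on $[0,1]$ and $\ln(1-\delta)\ge-2\delta$ give

$$\ln\phi_k\ge-2\delta+\frac\delta4\min\{(X-1)_+,\tau\}.$$

The sample average of the right side is positive. This proves (11).

The same argument, with $f_1$ in place of $1-f_1$, applies to the rays with $r_1<0$. So for large $k$, each of the two groups of rays makes a nonnegative contribution to $\sum_{j\le k}\ln\big(\psi_k(r^j)/\psi_S(r^j)\big)$. By (10), neither contribution is positive. Hence the first alternative in (11) holds for both groups. Thus $\psi_k\ge\psi_S$ on $\{r_1\ne0\}$, and by continuity everywhere. □
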